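\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}

\title{Sparse-Input Neural Networks on a Training Budget:\\ Sharp Odds of Finding Interactions among Independent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse-input neural networks are used to select variables that may act only through interactions, at a training cost that is meant to grow linearly with the dimension $d$. We determine when this is possible for i.i.d.\ input variables, of which a fixed number are relevant. We consider procedures in which the variables communicate only through finite-precision aggregates, such as first-layer pre-activations. They include networks of any depth with any group penalty, trained along a forward or backward path with noise-free gradients and repeated use of the data. The budget $B$ is the number of bits in the aggregates, essentially sample size times first-layer width times epochs times word length. We prove that, on average over the positions of the relevant variables, such a procedure selects exactly these variables with probability $O(((B+\log d)/d)^{\kappa})$. The exponent $\kappa$ is the smallest number of relevant variables that must be given in advance for the others to be detectable one at a time. A similar bound holds for prediction under bounded losses. The selection bound is attained up to logarithmic factors, for every model, by a procedure in the class. For pairwise interactions of binary variables with nonnegative coefficients, it is attained by suitably tuned thresholded gradient descent. Thus a logarithmic budget suffices when $\kappa=0$, and a budget of order $d$ is necessary otherwise.
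\end{abstract}

\section{Introduction}
In genomic and clinical studies, a few variables out of very many may determine an outcome, and they may do so jointly without any marginal effect. Sparse-input neural networks are designed for this situation. They penalize the group of weights leaving each input, with the group LASSO \citep{feng2017}, a hierarchy constraint \citep{lemhadri2021}, or stochastic gates \citep{yamada2020}.

\citet{luo2025} use the group versions of SCAD \citep{fan2001} and MCP \citep{zhang2010}, and compute the estimator along a backward path, from a dense network to a sparse one. They report that the method finds a pure XOR signal, they argue that the whole path costs about as much as a single network, and they suggest pre-screening for ultra-high dimensions. Their theory shows that the oracle estimator is a stationary point. Like the consistency theory of \citet{dinh2020}, it does not say whether training reaches a good solution. This leaves a basic question: for which models can such a path find the relevant variables when $d$ is large compared with the amount of training?

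The usual evidence that interactions are hard comes from statistical query bounds \citep{kearns1998}, which are governed by the leap of the model \citep{abbe2023,joshi2024}. \citet{edelman2023} derive from them a trade-off among data, width, time and success probability. These bounds apply to gradient descent when the gradients are noisy or coarsely rounded. They do not apply to accurate gradients of the empirical loss, which on specially built models can simulate any learning algorithm \citep{abbe2021}. Even for standard networks, reusing a batch changes what can be learned \citep{dandi2024}.

Other lower bounds also miss the path-wise algorithm. The bound of \citet{ng2004} requires rotation invariance, which thresholding and Adam both break. That of \citet{celentano2020} concerns a fixed number of iterations with $n$ proportional to $d$. Memory and communication bounds that divide the observations \citep{steinhardt2016,dagan2018} give little here, since $O(\log d)$ observations identify a fixed model and take about as much space as the weights.

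In this paper, we divide the variables instead. During training, the weights of one input learn about the other inputs only through the pre-activations of the first layer. We show that this bottleneck determines the probability of success, whatever the rest of the network does. Our contributions are as follows.
\begin{itemize}
\item A limit for the algorithm as it is run. For i.i.d.\ variables and a fixed model, a network with $m$ first-layer units, trained for $T$ epochs on $n$ observations with $b\ge\log_2 d$ bits per number, selects exactly the relevant variables with probability $O((bnmT/d)^\kappa)$, averaged over their positions. No assumption is made on the depth, activation, loss, penalty or direction of the path. An analogous bound holds for prediction.
\item The exact exponent. We introduce the seed number $\kappa$ of a model. Among all procedures with the same kind of bottleneck and a budget of $d^\beta$ bits, $0<\beta<1$, the best probability of exact selection is $d^{-(1-\beta)\kappa+o(1)}$. The seed number is not a function of the leap.
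\item Attainment by thresholded gradient descent. For pairwise models on binary inputs with nonnegative coefficients, the iteration of \citet{luo2025} achieves these odds up to logarithmic factors, with one softplus unit, fresh mini-batches and suitable tuning.
\end{itemize}

Our proof uses the rectangle property of communication protocols and the superadditivity of information, as in work on set disjointness \citep{razborov1992,baryossef2004,jayram2009}. For a single XOR, the order of our bound can also be obtained by reduction from the small-advantage disjointness bound of \citet{braverman2013}. Disjointness has been used to limit what networks can represent \citep{sanford2023}. To our knowledge, its use for the training of a fully connected layer is new, as is the exponent for general models, which needs an argument that follows the variables in the order in which they are discovered. Our upper bounds build on the view of sparse initialization as a lottery \citep{edelman2023} and on low-order expansions of the gradient \citep{damian2022,vural2024}.

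Section 2 defines the class of procedures and the seed number. Section 3 computes the budget of the path-wise algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. All theorems are proved in the Appendix.

\section{Method}
\subsection{Problem setup}
A \emph{model} is a joint law of $(Z_1,\dots,Z_s,Y)$, where $Z_1,\dots,Z_s$ are i.i.d.\ with law $\mu$ on $\mathbb{R}$. The response $Y$ may be continuous, binary, or a censored survival time with its event indicator. A \emph{placement} is a vector $J=(J_1,\dots,J_s)$ of distinct indices in $[d]=\{1,\dots,d\}$. The covariate vector $X\in\mathbb{R}^d$ has $X_{J_i}=Z_i$, and its other coordinates are i.i.d.\ with law $\mu$, independently of $(Z,Y)$. For $U\subseteq[s]$ we write $J_U=\{J_i:i\in U\}$, so that the true support is $S=J_{[s]}$.

We observe $n$ independent copies of $(X,Y)$. Let $y$ be the vector of responses and $x_j\in\mathbb{R}^n$ the column of variable $j$.

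\subsection{Column-wise procedures}
\begin{definition}\label{def:proc}
A \emph{column-wise procedure} works in rounds. The \emph{public information} consists of $y$, a random element $\omega$ independent of the data and the placement, and the results of earlier rounds. In round $t$, a register of $b_t$ bits, initially zero, visits the variables $1,\dots,d$ in order. Variable $j$ may overwrite it with any measurable function of the public information, its own column $x_j$, and the register values it has seen. The final value is the result of the round. After the last round, each variable decides from the same information whether it belongs to the selected set $\hat S$. The numbers $b_t$ are fixed in advance, and the \emph{budget} is $B=\sum_t b_t$.
\end{definition}

There is no limit on the sample size, on the computation done with public information, or on the computation and memory of a single variable.

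A procedure may also define a predictor $\hat f$. We say that $\hat f$ has \emph{evaluation budget} $B_0$ if its value at a new covariate vector becomes public after further rounds totaling at most $B_0$ bits, in which each variable also sees its own new coordinate.

\subsection{The seed number}
For $A\subseteq[s]$ and $i\notin A$, we say that $i$ is \emph{visible from} $A$ if $Z_i$ is not independent of $(Y,Z_A)$. It is then visible from every larger set not containing $i$. The \emph{closure} $\cl(A)$ is obtained from $A$ by adding visible indices until none is left. Define
\[
\kappa(U)=\min\{|A| : \cl(A)\supseteq U\},\qquad \kappa=\kappa([s]).
\]
We call $\kappa$ the \emph{seed number}. The models with $\kappa=0$ are the hierarchical ones, in which the variables can be ordered so that each is visible from its predecessors. They are the models of leap one for general statistical queries \citep{joshi2024}.

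\section{Implementation}\label{sec:impl}
\subsection{Composite gradient descent}
Let $W_j\in\mathbb{R}^m$ hold the weights leaving input $j$, and let $w$ collect all parameters. The estimator of \citet{luo2025} is based on the objective
\[
\mathcal{L}_n(w)+\sum_{j=1}^d\rho_\lambda(\|W_j\|_2)+\alpha\|w\|_2^2 .
\]
Apart from $y$ and the remaining parameters, the loss $\mathcal{L}_n$ depends only on the $n\times m$ matrix $V=\sum_j x_jW_j^\top$. With $G=\partial\mathcal{L}_n/\partial V$ and learning rate $\eta$, the input weights are updated by
\begin{equation}\label{eq:iter}
W_j\leftarrow h\big(W_j-\eta(G^\top x_j+2\alpha W_j);\lambda\big).
\end{equation}
Here $h$ is the group thresholding operator, with scaling factor one, of the LASSO, SCAD, or MCP with concavity parameter $a>1$. In each case,
\begin{equation}\label{eq:h}
h(z;\lambda)=0\iff\|z\|_2\le\lambda,\qquad \|h(z;\lambda)-z\|_2\le\lambda .
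\end{equation}

Suppose that the entries of $V$ are accumulated over $j=1,\dots,d$ in $b$-bit arithmetic, where $b\ge\log_2d$. One pass over the data is then a round with a register of $bnm$ bits. The matrix $G$, the biases and the upper layers are functions of the public information. Variable $j$ can therefore carry out \eqref{eq:iter} by itself. The simulation is exact, including the rounding errors in $V$.

The same holds for mini-batches, momentum, Adam, any other operator acting on $W_j$, and stochastic gates. A fixed number of scalar sums per step, as needed for a line search or gradient clipping, does not change the order of the budget. Pairwise summation in place of sequential summation costs a factor $O(\log d)$.

\subsection{Path-wise optimization and tuning}
Warm starts and pruning are decisions made within a column, so they cost nothing. Validation losses are public once the validation observations have been passed through the first layer. Each variable can remember whether it was active at the chosen $(\lambda,\alpha)$.

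Let $n$ include the validation observations, and let $T$ count all passes over the data, summed over the tuning grid. The entire method, with a forward or backward path, is a column-wise procedure with
\begin{equation}\label{eq:budget}
B=O(bnmT),\qquad B_0=O(bm).
\end{equation}
Pre-screening by comparing any marginal score with a fixed threshold is free. Keeping a prescribed number of the largest $b$-bit scores adds $O(b^2)$ bits, by bisection.

Kernel methods fit the same description. Suppose that each of $T$ stages forms a weighted Gram matrix $\sum_jv_jx_jx_j^\top$ in $b$-bit arithmetic and then updates $v_j$ from this matrix, $y$ and $x_j$, up to a common normalization. This covers recursive feature elimination \citep{guyon2002} and iteratively reweighted kernel machines \citep{zhu2025} with inner-product kernels, and gives $B=O(bn^2T)$.

\section{Theoretical Properties}
\subsection{Preliminaries and notation}
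\begin{condition}[Unknown positions]\label{cond:place}
The set $[d]$, with $d\ge2s$, is divided into consecutive blocks $I_1,\dots,I_s$, each of size at least $N=\lfloor d/s\rfloor$. The positions $J_i$ are independent, and $J_i$ is uniform on $I_i$.
\end{condition}
This condition is used for the negative results. A bound on the average over these placements implies the same bound for at least one placement. It holds for every placement if the procedure treats the variables symmetrically.

\begin{condition}[Relevance]\label{cond:rel}
Every $i\in[s]$ is visible from $[s]\setminus\{i\}$.
\end{condition}
This says that none of the $s$ variables can be dropped from the model. It is used only for the positive results.

For a loss $\ell$ with values in $[0,1]$, let $R(A)=\inf_g\EE\,\ell(g(Z_A),Y)$ be the best risk available from the variables in $A$. For $t\ge R([s])$, put
\[
\kappa_t=\min\{|A|:R(\cl(A))\le t\}.
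\]

\subsection{Limits for selection and prediction}
\begin{theorem}\label{thm:lower}
Under Condition \ref{cond:place}, consider any model, any sample size, and any column-wise procedure with budget $B$.
\begin{enumerate}
\item[(i)] \textbf{Selection.} For every $U\subseteq[s]$ and $r\ge0$,
\[
\PP\big(J_U\subseteq\hat S,\ |\hat S|\le r\big)\le e^{2s+1}s!\left(\frac{2B+r+s\log d}{\lfloor d/s\rfloor}\right)^{\kappa(U)} .
\]
\item[(ii)] \textbf{Prediction.} If $\hat f$ has evaluation budget $B_0$, then for every $t\ge R([s])$,
\[
\PP\big(\text{the risk of $\hat f$ is at most } t\big)\le C\left(\frac{B+(B_0+1)\log d}{d}\right)^{\kappa_t},
\]
where $C$ depends only on the model, the loss and $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (i) allows false positives. With $U=\{i\}$, it shows that if $B=o(d)$, a list of $o(d)$ variables contains a relevant variable outside $\cl(\emptyset)$ with vanishing probability. Part (ii) does not require sparsity, so it also applies to dense networks trained without a penalty.

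Substituting \eqref{eq:budget} gives the following consequence.

\begin{corollary}\label{cor:net}
Under Condition \ref{cond:place}, a network trained as in Section \ref{sec:impl} satisfies
\[
\PP\big(S\subseteq\hat S,\ |\hat S|\le r\big)\le C_s\left(\frac{bnmT+r}{d}\right)^{\kappa},
\]
where $C_s$ depends only on $s$ and the constant in \eqref{eq:budget}. If one of $K$ separate runs is chosen by an arbitrary rule, the bound is multiplied by $K$. For the kernel methods of Section \ref{sec:impl}, it holds with $n$ in place of $m$.
\end{corollary}

For $\kappa\ge1$ and $r=o(d)$, a success probability bounded away from zero thus requires $bnmT=\Omega(d)$. If the path keeps $\bar d$ inputs on average, its arithmetic cost $nmT\bar d$ is $\Omega(d\bar d/b)$. Many short runs fare worse than one long run when $\kappa\ge2$, since $d^{\kappa-o(1)}$ runs are needed if $bnmT+r=d^{o(1)}$.

\begin{remark}[Weak marginal effects]
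The bound is stable under small departures from exact independence. Suppose that the law of $(Z,Y)$ is multiplied by a density $g$ with $|g-1|\le\zeta$. Hoeffding's lemma gives $\EE g^q\le\EE e^{q(g-1)}\le e^{q^2\zeta^2/2}$. By H\"older's inequality, optimized over $q\ge1$, an event of probability at most $e^{-L}$ has perturbed probability at most $\exp(-L+\zeta\sqrt{2nL})$. Polynomially small bounds therefore change by a factor $d^{o(1)}$ as long as $n\zeta^2=o(\log d)$.
\end{remark}

\subsection{Attainability}
The exponent in Theorem \ref{thm:lower}(i) is correct for every model.

\begin{theorem}\label{thm:upper}
Fix a model satisfying Condition \ref{cond:rel}. There is a constant $C$ such that, for all $s\le p\le d$ with $d\ge2$, a column-wise procedure with $n\le C\log d$ and $B\le Cp\log d$ satisfies, for every placement,
\[
\PP(\hat S=S)\ge(1-1/d)\left(\frac{p}{sd}\right)^{\kappa}.
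\]
For $p=d$ the probability is at least $1-1/d$. For every $U\subseteq[s]$, the procedure also produces a list which, with probability at least $(1-1/d)(p/(sd))^{\kappa(U)}$, contains $J_U$ and has at most $p+s$ members.
\end{theorem}

The procedure, given in Appendix \ref{app:upper}, may depend on the model but not on the placement. Together, Theorems \ref{thm:lower} and \ref{thm:upper} show that under both conditions, for $B=d^\beta$ with $0<\beta<1$,
\[
\sup\ \PP(\hat S=S)=d^{-(1-\beta)\kappa+o(1)},
\]
where the supremum is over sample sizes and column-wise procedures. Consistent selection needs only $O(\log d)$ bits if $\kappa=0$. If $\kappa\ge1$, it needs $\Omega(d)$ bits, and $O(d\log d)$ bits suffice.

For pairwise models, the iteration \eqref{eq:iter} itself is optimal up to logarithmic factors.

\begin{theorem}\label{thm:gd}
Let $\mu$ be uniform on $\{-1,1\}$ and
\[
Y=\sum_{i<k}M_{ik}Z_iZ_k+\epsilon,
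\]
where $\epsilon$ is an independent standard normal variable. Assume that $M$ is symmetric, with nonnegative entries, zero diagonal and no zero row. Then $\kappa$ is the number of connected components of the graph with edges $\{i,k\}$ such that $M_{ik}>0$.

Consider a network with one softplus unit, no biases, a fixed output weight, squared loss and $\alpha=0$. Start it from Gaussian weights on $p$ uniformly chosen inputs, where $s\le p\le d$, and run $s$ steps of \eqref{eq:iter} on fresh mini-batches without pruning. The output weight, initial scale, learning rate, batch size and a nondecreasing sequence of values of $\lambda$ can be chosen so that $B=O(p(\log d)^{8s+9})$ and, for every placement,
\[
\PP(\hat S=S)\ge(1-o(1))\left(\frac{p}{sd}\right)^{\kappa}.
\]
Here $\hat S$ is the support of the last iterate, and the $o(1)$ term is uniform in $p$. For the dense start $p=d$, the probability is $1-o(1)$.
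\end{theorem}

The proof is in Appendix \ref{app:gd}. For $p<d$, it relies on variables with zero weight being allowed to enter the model.

\section{Examples}
In these examples, $\epsilon$ is an independent standard normal variable. The first two cover regression models from the simulations of \citet{luo2025}.

\begin{example}[XOR signal]
Let $Y=Z_1Z_2+\epsilon$ with uniform binary inputs. Each input is independent of $Y$ and visible from the other, so $\kappa=1$. The same holds if $Z_1Z_2$ is the log odds of a binary outcome, or the log hazard ratio of a survival time under independent censoring. Selection with $m$, $b$ and $T$ polylogarithmic in $d$ requires $n\ge d^{1-o(1)}$, even if the data are reused. For the regression model, Theorem \ref{thm:gd} attains this order. Near-linear sample sizes are also known to suffice for learning XOR by stochastic gradient descent \citep{glasgow2024}.
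\end{example}

\begin{example}[Hierarchical signals]
Both $Y=Z_1+Z_1Z_2+\epsilon$ with binary inputs and
\[
Y=\log(|Z_1|+0.1)+Z_1Z_2+Z_2+\exp(Z_3+Z_4)+\epsilon
\]
with standard normal inputs have $\kappa=0$. In the first, $\EE YZ_1$ and $\EE YZ_1Z_2$ are nonzero. In the second, $\EE YZ_i\neq0$ for $i=2,3,4$, and $\EE YZ_1Z_2\ne0$. Theorem \ref{thm:lower} places no restriction on these models.
\end{example}

\begin{example}[Higher-order and multiple interactions]
With uniform binary inputs, $Y=Z_1\cdots Z_k+\epsilon$ has $\kappa=k-1$, because no index is visible from a set of fewer than $k-1$ others. The model $Y=Z_1Z_2+\dots+Z_{2g-1}Z_{2g}+\epsilon$ has $\kappa=g$, although its leap is two for every $g$. The leap records the hardest single step, whereas the seed number adds up the luck needed over a whole run.
\end{example}

\section{Discussion}
We have identified the optimal polynomial order of the probability that a column-wise procedure finds a fixed sparse model among i.i.d.\ variables. With a budget much smaller than $d$, a variable that is invisible from those already found can be discovered only by chance, with probability about $B/d$ at best. Changing the penalty, reversing the path, deepening the network or adding marginal screening cannot improve this order. The results do not rank the forward and backward paths against each other, since the same limit applies to both.

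The bounds are informative only when $d$ exceeds the budget. They describe how training must scale with the dimension, and they do not explain experiments with $d\le1000$ and thousands of epochs. They do not cover whitening of the design, or first layers whose output has size comparable to $d$. Correlation between inputs can make an interaction visible and is outside our assumptions.

Several questions remain. The bounds for general models differ by logarithmic factors. Theorem \ref{thm:gd} uses a specially tuned network and treats only pairwise models. For higher-order interactions, gradient descent may well need more than $d\log d$ bits, but Theorem \ref{thm:upper} shows that a proof would have to use more than the first-layer bottleneck.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Put $\theta=(2B+r+s\log d)/N$. We may assume $\theta\le1$, since otherwise (i) is trivial. Note that $\theta\ge1/d$. Let $\nu=\mu^{\otimes n}$ be the law of a column, and let $x^{(i)}=(x_j)_{j\in I_i}$ be the data of block $i$.

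\paragraph{The transcript.} Record the register each time it leaves a block. This gives a sequence of messages, whose number we denote by $H$. Each block writes $B$ bits in total, and the writer of each message is fixed in advance. A message of block $i$ is a function of $(\omega,y,x^{(i)})$ and the earlier messages. The set $\hat S\cap I_i$ is a function of $(\omega,y,x^{(i)})$ and all the messages. Let $\Pi_t$ denote the first $t$ messages, with $\Pi_t=\Pi_H$ for $t>H$.

For given $(\omega,y)$ and a possible value $\pi$ of $\Pi_t$, let $\mathcal{R}_i(\pi)$ be the set of values of $x^{(i)}$ for which block $i$, given the earlier messages in $\pi$, writes each of its own messages in $\pi$. Then
\begin{equation}\label{eq:rect}
\{\Pi_t=\pi\}=\bigcap_{i=1}^s\{x^{(i)}\in\mathcal{R}_i(\pi)\}.
\end{equation}
Let $q_i(\pi)$ be the probability of $\mathcal{R}_i(\pi)$ when the columns of block $i$ are i.i.d.\ with law $\nu$. For $j\in I_i$, let $q_{ij}(\pi;x)$ be the same probability when column $j$ is held fixed at $x$. These quantities change only when block $i$ writes, and both equal one at time zero.

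\paragraph{Exposure times.} Let $\tau_i$ be the first $t\in\{1,\dots,H\}$ at which
\[
q_{iJ_i}(\Pi_t;x_{J_i})>e^2q_i(\Pi_t).
\]
If there is no such time, set $\tau_i=H+i$ when $J_i\in\hat S$ and $|\hat S\cap I_i|\le r$, and $\tau_i=\infty$ otherwise. The finite exposure times are distinct. Let $\mathcal{A}=\{i:\tau_i<\infty\}$ be the exposed set. Then
\begin{equation}\label{eq:exposed}
\{J_U\subseteq\hat S,\ |\hat S|\le r\}\subseteq\{U\subseteq\mathcal{A}\}.
\end{equation}

\paragraph{Hybrid laws.} For $A\subseteq[s]$, define $\PP_A$ as follows. The pair $(\omega,J)$ has its original law. Given this pair, the rows of $(y,(x_{J_i})_{i\in A})$ are i.i.d.\ copies of $(Y,Z_A)$, and all other columns are i.i.d.\ with law $\nu$, independently of these. Thus $\PP_{[s]}=\PP$, and
\begin{equation}\label{eq:same}
\PP_{A\cup\{i\}}=\PP_A\quad\text{if $i$ is not visible from $A$.}
\end{equation}
Let $\cD_i$ be the $\sigma$-field generated by $\omega$, $y$ and $(J_k,x^{(k)})_{k\ne i}$. Let $\cG^i_t$ be generated by $\cD_i$ and $\Pi_t$. For $k\neq i$, the time $\tau_k$ is a stopping time of $(\cG^i_t)$.

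The first lemma removes an unexposed variable from the model at a constant cost.

\begin{lemma}[Change of measure]\label{lem:change}
Let $i\notin A$, let $\sigma$ be a stopping time of $(\cG^i_t)$ with $\sigma\le H$, and let $F\in\cG^i_\sigma$. Then
\[
\PP_{A\cup\{i\}}(F\cap\{\tau_i>\sigma\})\le e^2\,\PP_A(F).
\]
\end{lemma}
\begin{proof}
The variables generating $\cD_i$ have the same law under both measures. Condition on them. Then $F$ is a disjoint union of events $\{\Pi_t=\pi\}$ on which $\sigma=t$, where each $\pi$ is compatible with the data of the other blocks. By \eqref{eq:rect}, such an event has conditional probability $q_i(\pi)$ under $\PP_A$.

Under $\PP_{A\cup\{i\}}$, condition also on $J_i$ and $x_{J_i}$. The other columns of block $i$ remain i.i.d.\ with law $\nu$, so the event has conditional probability $q_{iJ_i}(\pi;x_{J_i})$. It is disjoint from $\{\tau_i>\sigma\}$ unless this number is at most $e^2q_i(\pi)$. Summing over $\pi$ and taking expectations proves the claim.
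\end{proof}

The second lemma shows that a noise variable is rarely exposed, whatever has happened before.

\begin{lemma}[Rare exposure]\label{lem:rare}
For $i$, $A$, $\sigma$ and $F$ as in Lemma \ref{lem:change},
\[
\PP_A(F\cap\{\sigma<\tau_i<\infty\})\le\theta\,\PP_A(F)+d^{-s}.
\]
\end{lemma}
\begin{proof}
We work under $\PP_A$ and write $\cG_t=\cG^i_t$. The columns of block $i$ are i.i.d.\ with law $\nu$ and independent of $\cD_i$. The position $J_i$ is uniform on $I_i$ and independent of $\cD_i$ and of all the data.

\textbf{Step 1: Total information.} By \eqref{eq:rect}, the law of $x^{(i)}$ given $\cG_t$ is the product law conditioned on $\mathcal{R}_i(\Pi_t)$. Its relative entropy with respect to the product law is $K_t=-\log q_i(\Pi_t)$, which is nondecreasing in $t$. The conditional density of $x_j$ with respect to $\nu$ is
\[
\Lambda_{j,t}(x)=q_{ij}(\Pi_t;x)/q_i(\Pi_t).
\]
For $\nu$-almost every $x$, this is a martingale in $t$. Let $\psi(z)=z\log z-z+1$, a nonnegative convex function. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so
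\begin{equation}\label{eq:super}
\sum_{j\in I_i}\int\psi(\Lambda_{j,H})\,d\nu\le K_H .
\end{equation}
Given $\cD_i$, the transcript is determined by the messages of block $i$. It takes at most $2^B$ values, with probabilities $q_i(\cdot)$. Hence
\begin{equation}\label{eq:K}
\EE[K_H-K_\sigma\mid\cG_\sigma]\le B\log2,\qquad \PP_A(K_H>B\log 2+s\log d)\le d^{-s}.
\end{equation}
The first inequality holds because its left side is the entropy of the conditional law of $\Pi_H$. The second is a union bound over the transcripts of probability less than $2^{-B}d^{-s}$.

\textbf{Step 2: One column.} Fix $j\in I_i$. Let $\sigma_x$ be the first $t\in[\sigma,H]$ with $\Lambda_{j,t}(x)>e^2$, or $\infty$ if there is none. Since $\{\sigma_x=t\}\in\cG_t$ and $\Lambda_{j,t}$ is the conditional density of $x_j$,
\[
\PP_A(\sigma_{x_j}\le H\mid\cG_\sigma)=\int\EE\big[\Lambda_{j,\sigma_x}(x)\mathbf 1\{\sigma_x\le H\}\mid\cG_\sigma\big]\,\nu(dx).
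\]
We have $z\le\psi(z)$ for $z>e^2$, and $\psi(\Lambda_{j,t}(x))$ is a nonnegative submartingale. By optional stopping, the right side is at most $\EE[\int\psi(\Lambda_{j,H})\,d\nu\mid\cG_\sigma]$.

\textbf{Step 3: Averaging over the position.} Averaging over $J_i$ and using \eqref{eq:super} and \eqref{eq:K} gives
\[
\PP_A(\sigma<\tau_i\le H\mid\cG_\sigma)\le(K_\sigma+B\log2)/N .
\]
On the $\cG_\sigma$-measurable event $\{K_\sigma\le B\log2+s\log d\}$, this is at most $(2B+s\log d)/N$. The complement of that event has probability at most $d^{-s}$. Finally, $J_i$ is independent of $\hat S\cap I_i$ and $\cG_\sigma$ jointly, so $\PP_A(\tau_i=H+i\mid\cG_\sigma)\le r/N$. Adding these bounds completes the proof.
\end{proof}

\begin{lemma}[Law of the exposed set]\label{lem:set}
For every $A\subseteq[s]$ and every event $F$ determined by $(\omega,y,\Pi_H)$,
\[
\PP(F\cap\{\mathcal{A}=A\})\le|A|!\,e^{2s}\min\{\theta^{\kappa(A)},\PP_A(F)\}.
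\]
\end{lemma}
\begin{proof}
Fix an ordering $i_1,\dots,i_k$ of $A$. Put $A_u=\{i_1,\dots,i_u\}$ and
\[
E_u=\{\tau_{i_1}<\dots<\tau_{i_u}<\infty\},\qquad p_u=\PP_{A_u}(E_u),
\]
where $E_0$ is the whole space. Call step $u$ \emph{blind} if $i_u$ is not visible from $A_{u-1}$, and let $g_u$ count the blind steps up to $u$.

\textbf{Step 1: Counting blind steps.} Let $A'$ consist of the indices added at blind steps. Since visibility is monotone, induction on $u$ gives $A_u\subseteq\cl(A')$. Therefore $g_k=|A'|\ge\kappa(A)$.

\textbf{Step 2: The cost of each step.} Let $\sigma=\min(\tau_{i_{u-1}},H)$, with $\sigma=0$ if $u=1$. The filtration is constant after time $H$, so $E_{u-1}\in\cG^{i_u}_\sigma$. Moreover,
\[
E_u\subseteq E_{u-1}\cap\{\sigma<\tau_{i_u}<\infty\}.
\]
For any step, Lemma \ref{lem:change} gives $p_u\le e^2p_{u-1}$. For a blind step, \eqref{eq:same} and Lemma \ref{lem:rare} give $p_u\le\theta p_{u-1}+d^{-s}$. Since $d^{-s}\le\theta^s\le\theta^{g_u}$, induction yields $p_u\le e^{2u}\theta^{g_u}$. In particular, $p_k\le e^{2k}\theta^{\kappa(A)}$.

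\textbf{Step 3: Removing the unexposed variables.} For $i\notin A$, the event $F\cap E_k$ and the events $\{\tau_{i'}=\infty\}$, $i'\ne i$, belong to $\cG^i_H$. Applying Lemma \ref{lem:change} with $\sigma=H$ to the indices outside $A$, one at a time, we obtain
\[
\PP\big(F\cap E_k\cap\{\tau_i=\infty\text{ for all }i\notin A\}\big)\le e^{2(s-k)}\PP_A(F\cap E_k)\le e^{2(s-k)}\min\{p_k,\PP_A(F)\}.
\]
The exposure times are distinct, so summing over the $k!$ orderings proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (i), apply Lemma \ref{lem:set} with $F$ the whole space, and sum over $A\supseteq U$. The result follows from \eqref{eq:exposed}, $\kappa(A)\ge\kappa(U)$, and $\sum_{A\subseteq[s]}|A|!\le e\,s!$.

For (ii), we may assume $\kappa_t\ge1$, so that $R(\emptyset)>t$. Choose $\delta>0$ such that $R(A)>t$ implies $R(A)\ge t+2\delta$. Append $n'=\lceil s\log d/(2\delta^2)\rceil$ independent test observations, and let the procedure evaluate $\hat f$ on each of them after training. This is a column-wise procedure with budget at most $B+n'B_0$. Let it select the empty set, take $r=0$, and let $\theta$ refer to the new budget. Then $\theta\le C'(B+(B_0+1)\log d)/d$, and we may again assume $\theta\le1$.

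Let $F$ be the event that the average test loss is at most $t+\delta$. It is determined by $\omega$, the responses and the transcript. Conditionally on $J$, $\omega$ and the training data, Hoeffding's inequality shows that $F$ has probability at least $1-d^{-s}\ge1/2$ whenever the risk of $\hat f$ is at most $t$. It suffices to bound $\PP(F)$.

If $R(A)\le t$, then $\kappa(A)\ge\kappa_t$, because $\cl(A')\supseteq A$ implies $R(\cl(A'))\le t$. If $R(A)>t$, consider a test observation under $\PP_A$. Its coordinates outside $J_A$ are independent of $(Y,Z_A)$, so any predictor has expected loss at least $R(A)\ge t+2\delta$. Hoeffding's inequality gives $\PP_A(F)\le d^{-s}\le\theta^{\kappa_t}$. In both cases the minimum in Lemma \ref{lem:set} is at most $\theta^{\kappa_t}$. Summing over $A$ gives $\PP(F)\le e^{2s+1}s!\,\theta^{\kappa_t}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
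\textbf{Step 1: Dependence tests.} Dependence between $Z_i$ and $(Y,Z_A)$ is witnessed by a product of measurable sets, and there are finitely many pairs $(i,A)$. We can therefore discretize the covariates and the response by fixed finite partitions so that every visible pair remains dependent.

For $j\in[d]$ and $D\subseteq[d]\setminus\{j\}$ with $|D|<s$, let $\Delta(j,D)$ be the largest absolute difference, over all cells, between the joint law of the discretized $X_j$ and $(Y,X_D)$ and the product of their two laws. Then $\Delta(j,D)=0$ for $j\notin S$. There is also a constant $\delta>0$ such that $\Delta(J_i,J_A)\ge\delta$ whenever $i$ is visible from $A$.

Let $\hat\Delta$ be the empirical version. There are $O(d^s)$ pairs $(j,D)$. By Hoeffding's inequality, for $n$ a sufficiently large multiple of $\log d$, the event
\[
\mathcal{E}=\Big\{\max_{j,D}|\hat\Delta(j,D)-\Delta(j,D)|\le\delta/3\Big\}
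\]
has probability at least $1-1/d$.

\textbf{Step 2: The procedure.} Use $\omega$ to draw a uniform subset $P\subseteq[d]$ of size $p$. In the first round, its members write their discretized columns in the register. Let $Q$ denote the current set of variables with public columns, initially $P$. Say that $j$ is \emph{flagged} if $\hat\Delta(j,D)>\delta/2$ for some $D\subseteq Q\setminus\{j\}$ with $|D|<s$. Variable $j$ can check this by itself.

In each of $s$ further rounds, the first $s$ flagged variables write their indices and discretized columns and are added to $Q$. At the end, $\hat S$ is the set of flagged variables, and the list is $Q$. The budget is $O(pn+s^2(n+\log d))=O(p\log d)$.

\textbf{Step 3: Success.} On $\mathcal{E}$, only members of $S$ are flagged, and $J_i$ is flagged whenever $i$ is visible from the relevant variables in $Q$. Hence $|Q|\le p+s$, and the final $Q$ contains $J_{\cl(A)}$ for every $A$ with $J_A\subseteq P$. If $\cl(A)=[s]$, Condition \ref{cond:rel} then gives $\hat S=S$. The set $P$ is independent of $\mathcal{E}$, and for $|A|=g\le s$,
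\begin{equation}\label{eq:seeds}
\PP(J_A\subseteq P)=\prod_{u=0}^{g-1}\frac{p-u}{d-u}\ge\Big(\frac{p}{sd}\Big)^{g}.
\end{equation}
This probability equals one if $p=d$. Taking $A$ to attain $\kappa$ or $\kappa(U)$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:gd}}\label{app:gd}
\textbf{Step 1: The seed number.} Changing the signs of all $Z_i$ in one component leaves the law of $(Z,Y)$ unchanged. If $A$ misses this component and $i$ belongs to it, then $Z_i$ is uniform on $\{-1,1\}$ given $(Y,Z_A)$, so $i$ is not visible from $A$. Every component therefore needs a seed. One seed per component suffices, because $\EE[YZ_iZ_k]=M_{ik}$ makes $i$ visible from each of its neighbors.

\textbf{Step 2: Tuning.} Write $l=\log d$ and $\varphi(u)=\log(1+e^u)$. The network is $v\varphi(w^\top X)$ with $w\in\mathbb{R}^d$. Set
\[
v=d^{-2},\quad \eta=\frac{l}{2v},\quad \delta=p^{-1/2}l^{-3s-2},\quad n_0=\lceil pl^{8s+8}\rceil,\quad \lambda_1=\delta l^{-s},\quad\lambda_2=\delta l^{2/3}.
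\]
Let $P$ be the initial support, and let the weights $w^0_j$, $j\in P$, be independent $N(0,\delta^2)$. Each batch has size $n_0$. The first $s-1$ steps use $\lambda_1$, and the last uses $\lambda_2$. The partial sums of $w^\top X$ are rounded to multiples of $d^{-3}$ in $[-d,d]$. Thus $b=O(\log d)$ and $B=O(pl^{8s+9})$.

Condition on a set $P$ that meets every component. By \eqref{eq:seeds}, this event has probability at least $(p/(sd))^\kappa$, and it is certain if $p=d$. We show that the conditional probability of success tends to one. Constants below depend only on $M$.

\textbf{Step 3: One gradient step.} Let $\bar M$ be the $d\times d$ matrix equal to $M$ on the relevant positions and zero elsewhere. We have $\EE[YX_j]=0$ and $\EE[YX_jX_k]=\bar M_{jk}$ for all $j,k$.

Fix $j$ and put $D=S\cup\{j\}$. Write $w^\top X=w_D^\top X_D+\xi$, where $\xi$ is independent of $(Y,X_D)$ and $\EE|\xi|\le\|w\|_2$. Since $\varphi'''$ is bounded and $\varphi''(0)=1/4$, a Taylor expansion around $\xi$ gives
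\[
\EE[Y\varphi'(w^\top X)X_j]=\EE[\varphi''(\xi)]\,(\bar Mw)_j+O(\|w\|_\infty^2)=\tfrac14(\bar Mw)_j+O(\|w\|_2\|w\|_\infty).
\]

Let $z^{t+1}$ be the vector obtained from $w^t$ before thresholding. Apart from rounding, $z_j^{t+1}-w_j^t$ is $l$ times the batch average of $(Y-v\varphi(w^{t\top}X))\varphi'(w^{t\top}X)X_j$. Suppose that $\|w^t\|_2\le1$. Then $v\varphi(w^{t\top}X)=O(d^{-3/2})$, and rounding changes each pre-activation by at most $d^{-2}$. The batch is independent of $w^t$, and $Y\varphi'(w^{t\top}X)X_j$ is sub-Gaussian with a bounded parameter. A union bound over $j$ shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:step}
\|z^{t+1}-\Gamma w^t\|_\infty\le Cl\Big(\|w^t\|_2\|w^t\|_\infty+\sqrt{l/n_0}+d^{-3/2}\Big),\qquad \Gamma=I+\tfrac l4\bar M .
\end{equation}

\textbf{Step 4: Induction.} With probability $1-o(1)$, we have $\|w^0\|_\infty\le\delta\sqrt{3l}$. On this event and the events in \eqref{eq:step}, we claim that for $0\le t\le s-1$ and large $d$,
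\[
\operatorname{supp}(w^t)\subseteq P\cup S,\qquad\|w^t-\Gamma^tw^0\|_\infty\le C_tl^{t-1}\lambda_1 .
\]
This is clear for $t=0$. Suppose that it holds at $t$. Since the absolute row sums of $\Gamma$ are $O(l)$, we have $\|w^t\|_\infty\le\delta l^s$ and $\|w^t\|_2\le\sqrt{2p}\,\delta l^s\le1$. The three terms on the right of \eqref{eq:step} are then $O(\lambda_1/l)$, $O(\lambda_1/\sqrt l)$ and $o(\lambda_1)$, so their sum is at most $\lambda_1$.

For $j\notin P\cup S$, this gives $|z^{t+1}_j|\le\lambda_1$, and \eqref{eq:h} keeps that weight at zero. Thresholding at $\lambda_1$ changes any coordinate by at most $\lambda_1$. This proves the claim at $t+1$ when $t+1\le s-1$. Applying the same estimate to the last gradient step gives
\[
\|z^s-\Gamma^sw^0\|_\infty=O(l^{s-1}\lambda_1)=o(\delta).
\]

\textbf{Step 5: The last threshold.} For $j\notin S$, we have $(\Gamma^sw^0)_j=w^0_j$. Hence $|z^s_j|\le\delta(\sqrt{3l}+1)<\lambda_2$ for large $d$.

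For $j\in S$, choose $k\in P\cap S$ in the same component. There is a walk from $j$ to $k$ of some length $u$ with $1\le u\le s$, where we take $u=2$ if $k=j$. As $\bar M$ is nonnegative,
\[
(\Gamma^s)_{jk}\ge(l/4)^u(\bar M^u)_{jk}\ge cl
\]
for a constant $c>0$. Thus $(\Gamma^sw^0)_j$ is a centered Gaussian variable with standard deviation at least $c\delta l$. Its absolute value exceeds $\delta l^{3/4}$ with probability $1-O(l^{-1/4})$, in which case $|z^s_j|>\lambda_2$ for large $d$. By \eqref{eq:h}, the last iterate has support exactly $S$ with conditional probability $1-o(1)$. \qed

\end{document}
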